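# A Hadamard inequality for a non-integer number of replicas in the complex Ginibre ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** At integer replica indices, the one-point and bulk two-point replica partition functions of the complex Ginibre ensemble are explicit factors times gap probabilities of auxiliary Hermitean matrices. We ask whether these quantities remain probabilities when the indices are not integers and the auxiliary matrices no longer exist. We prove that they do, for any number of distinct points carrying arbitrary positive real indices. At every matrix size $N$, the joint moments of the characteristic polynomial are bounded above by a finite-$N$ form of the Fisher–Hartwig expression, with the optimal constant $1$. For two or more points, the large-$N$ limit of the ratio is a log-concave distribution function of the squared scale of the configuration. The proof rests on a matrix inequality of Hoffman–Wielandt type in a weighted space of entire functions. One property of integer replicas is lost: adjoining a point of index $m$ never increases the limiting ratio if $m$ is an integer, but can increase it by an arbitrarily large factor otherwise.

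## I. Introduction

***Where the probabilities come from.***—The replica method recovers spectral statistics of a non-Hermitean random matrix $\mathcal H$ from the averages $\langle\prod_i|\det(a_i-\mathcal H)|^{2n_i}\rangle$ near $n_i=0$. For the Ginibre Unitary Ensemble (GinUE), Nishigaki and Kamenev [1] reduced the one-point and bulk two-point averages with an integer index $n$ to $n$-fold integrals. Kanzieper [2] recognised these integrals as gap probabilities of an $n\times n$ Laguerre ensemble. He expressed them through Painlevé transcendents and then treated $n$ as a real parameter.

***What the continuation leaves open.***—A differential equation depends analytically on its parameters, but an inequality need not survive analytic continuation. Once $n$ leaves the integers, there is no $n\times n$ matrix to keep the "gap probability" below one or to make it monotone. The average over $\mathcal H$ is still well defined, so one can ask directly: *is it still a probability?* For several points, the integer case is Hadamard's inequality for a Gram matrix of size $\sum_i n_i$. The question is then whether that inequality holds when the size is fractional.

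***Earlier work.***—The determinant formula for integer indices is due to Akemann and Vernizzi [3]. Lahiry and Wolfs [4] recently put its confluent form into Gram shape and obtained asymptotics for growing integer indices. Deaño and Simm [5] gave a rigorous treatment of the gap probabilities of Ref. [2].

For real indices, the available multi-point results are asymptotic. Webb and Wong [6] treated one point and conjectured a Fisher–Hartwig formula for several. Bourgade, Dubach, Hartung and Keles [7] proved it for a fixed number of points with bounded indices, at mesoscopic distances from one another and from the edge. They also announce forthcoming work on Painlevé asymptotics for merging points.

Non-asymptotic bounds for general potentials and test functions were proved by Berman [8]. They involve the Dirichlet norm, which is infinite for a point charge. Away from the spherical ensemble they also carry an error term in the exponent, in general of order $N$.

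***Outline.***—We prove an inequality with no error term and no restriction on the number of points, their positions, or the size of their positive indices. Section II states the results and Section III proves them. Section IV discusses their scope. Two asymptotic lemmas are proved in Appendices A and B. No Painlevé representation is used.

## II. Ginibre replica partition functions: Definitions and main results

***Preliminaries.***—Let $\mathcal H\in\mathbb C^{N\times N}$ have density $\pi^{-N^2}\exp(-\operatorname{tr}\mathcal H\mathcal H^\dagger)$. A *configuration* consists of distinct points $a_1,\dots,a_p\in\mathbb C$ carrying real indices $n_1,\dots,n_p>0$. Put $n=\sum_i n_i$ and

$$Z_{\mathbf n}(\mathbf a;N)=\Big\langle\prod_{i=1}^p|\det(a_i-\mathcal H)|^{2n_i}\Big\rangle. \tag{1}$$

With $G$ the Barnes function, define $F_N=F_N(\mathbf n;\mathbf a)$ by

$$Z_{\mathbf n}(\mathbf a;N)=\frac{G(N+n+1)}{G(N+1)}\prod_{i=1}^p\frac{e^{n_i|a_i|^2}}{G(1+n_i)}\prod_{i<j}|a_i-a_j|^{-2n_in_j}\;F_N. \tag{2}$$

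The Fisher–Hartwig formula of Refs. [6,7] says that $F_N\to1$ for well-separated bulk points. We write $F_\infty=\lim_{N\to\infty}F_N$ for a fixed configuration. This limit exists by Theorem 1.

***Integer indices.***—Three known cases explain the normalisation.

- For $p=1$, $F_N$ is the probability that the $n\times n$ Laguerre ensemble with weight $\lambda^Ne^{-\lambda}$ has no eigenvalue in $(0,|a_1|^2)$ [2].
- For $p=2$, $F_\infty$ is the distribution function of the largest Laguerre eigenvalue, evaluated at $|a_1-a_2|^2$ [2,5].
- For $n_1=\dots=n_p=1$, $F_\infty=\det[\exp(a_i\bar a_j-\frac12|a_i|^2-\frac12|a_j|^2)]$ [3].

***Real indices.***—The first two theorems answer the question of Section I.

**Theorem 1.** *For every configuration and every $N\ge1$,*

$$0<F_N\le F_{N+1}\le1. \tag{3}$$

*One has $F_N=1$ only if $p=1$ and $a_1=0$. For each fixed $\mathbf n$, the supremum of $F_N$ over $N$ and $\mathbf a$ equals $1$.*

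**Theorem 2.** *(i) For every configuration with $p\ge2$, the function $t\mapsto F_\infty(\mathbf n;\sqrt t\,\mathbf a)$ is log-concave and non-decreasing on $(0,\infty)$. It tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$.*

*(ii) For $p=1$, every real $n>0$ and every $N\geq 1$, the function $t\mapsto1-F_N(n;\sqrt t)$ is a continuous distribution function on $[0,\infty)$.*

Since $p$ is unrestricted, Theorem 1 also covers continuous distributions of replicas.

**Corollary.** *Let $\mu$ be a compactly supported positive measure of mass $n>0$ and finite logarithmic energy. For every $N\geq 1$,*

$$\log\Big\langle e^{\int\log|\det(a-\mathcal H)|^2d\mu(a)}\Big\rangle\le\log\frac{G(N+n+1)}{G(N+1)}+\frac n2\log\frac e{2\pi}+\int|a|^2d\mu-\iint\log|a-b|\,d\mu(a)\,d\mu(b). \tag{4}$$

A Gram determinant of unit vectors cannot increase when further unit vectors are adjoined. This property singles out the integers.

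**Theorem 3.** *Fix $m>0$. Let $F_\infty^+$ be the value of $F_\infty$ after a new point of index $m$ has been adjoined to a configuration.*

*(i) If $m$ is an integer, then $F_\infty^+\le F_\infty$ for every configuration.*

*(ii) If $m$ is not an integer, then $F_\infty^+/F_\infty$ is unbounded. This holds already among configurations whose indices all equal any prescribed $\nu>0$.*

## III. Replica partition functions at real indices

### A. Weighted spaces of entire functions

Integrals with no measure indicated are taken with respect to $d^2z/\pi$. For $s>0$, set

$$w_s(z)=e^{-s|z|^2}\prod_i|z-a_i|^{2n_i},\qquad\langle f,g\rangle_s=\int f\bar g\,w_s .$$

We drop the subscript when $s$ is understood, and write $w=w_1$. Let $\mathcal D_s$ be the space of entire $f$ with $\|f\|_s+\|zf\|_s<\infty$. Let $\mathcal P_N$ be the space of polynomials of degree less than $N$. Norms of operators are Hilbert–Schmidt norms unless marked otherwise.

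Outside a large disc, $w_s$ is comparable to $|z|^{2n}e^{-s|z|^2}$. Circular means of $|f|^2$ increase with the radius, so the two weights define equivalent norms on entire functions, locally uniformly in $s$ and $\mathbf a$. Hence Taylor polynomials converge in $\mathcal D_s$, and

$$\|zf\|\le C\sqrt N\,\|f\|,\qquad f\in\mathcal P_N. \tag{5}$$

***Two elementary facts.***—The first is the usual subharmonicity argument for Fock spaces.

**Lemma 1.** *Let $f$ be entire with finite norm. Let $m$ be the index at a point $b$, with $m=0$ if $b$ is not one of the $a_i$. Then*

$$\|f\|_1^2\ge\Gamma(m+1)\,|f(b)|^2e^{-|b|^2}\prod_{a_i\ne b}|b-a_i|^{2n_i}. \tag{6}$$

*Moreover, for every $i$ and $s$,*

$$s\|(z-a_i)f\|_s^2\ge(n_i+1)\|f\|_s^2,\qquad s\|f\|_s^2\ge n_i\|f/(z-a_i)\|_s^2. \tag{7}$$

*Proof.* With $\zeta=z-b$, write $|f|^2w_s=|\zeta|^{2m}e^{-s|\zeta|^2}u(\zeta)$. The function $\log u$ is subharmonic, and hence so is $u$. Its mean $\tilde u(x)$ over the circle $|\zeta|^2=x$ is therefore non-decreasing, and $\tilde u\ge u(0)$ gives (6).

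Chebyshev's inequality for the increasing functions $x$ and $\tilde u$ gives

$$s\int_0^\infty x^ce^{-sx}\tilde u\,dx\ge c\int_0^\infty x^{c-1}e^{-sx}\tilde u\,dx,\qquad c>0.$$

Taking $b=a_i$ and $c=n_i+1$ or $c=n_i$ gives (7). ∎

The second fact is an integration by parts. Put

$$Df=f'+\sum_i\frac{n_if}{z-a_i}.$$

**Lemma 2.** *For a polynomial $f$, let $\eta_f=s\bar zf-Df$. Then $\|\eta_f\|^2=s\|f\|^2$, and $\eta_f$ is orthogonal to every rational function whose finite poles are simple and lie among the $a_i$.*

*Proof.* We have $\eta_fw_s=-\partial_z(fw_s)$. Integrate by parts outside discs of radius $\varepsilon$ about the $a_i$. The boundary terms are $O(\varepsilon^{2n_i})$. This gives the orthogonality, and also $\langle\eta_f,\bar zf\rangle=\|f\|^2$. Since $\eta_f\perp Df$, we get $\|\eta_f\|^2=s\langle\eta_f,\bar zf\rangle=s\|f\|^2$. ∎

For polynomials $f,g$ it follows that

$$s\langle f,zg\rangle=\langle Df,g\rangle,\qquad s^2\|zf\|^2=s\|f\|^2+\|Df\|^2. \tag{8}$$

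Expanding $\|s^{-1}Df-g\|^2\ge0$ and using the density of polynomials, we obtain

$$\|zf\|^2\ge s^{-1}\|f\|^2+2\operatorname{Re}\langle f,zg\rangle-\|g\|^2,\qquad f,g\in\mathcal D_s. \tag{9}$$

***Product formula.***—Let $Q_j$ be the monic orthogonal polynomials for $w$. Put $h_j=\|Q_j\|^2$, $e_j=Q_j/\sqrt{h_j}$ and $\Gamma_j=\Gamma(j+n+1)$. Ginibre's eigenvalue density and the Andréief formula give $Z_{\mathbf n}=\prod_{j<N}h_j/G(N+1)$. Therefore

$$F_N=\Pi\prod_{j<N}\frac{h_j}{\Gamma_j},\qquad\Pi=\frac{\prod_iG(1+n_i)e^{-n_i|a_i|^2}}{G(1+n)}\prod_{i<j}|a_i-a_j|^{2n_in_j}. \tag{10}$$

The following lemma is proved in Appendix A.

**Lemma 3.** *(a) One has $h_j\ge\Gamma_j$ for all $j$, with strict inequality if some $a_i\ne0$.*

*(b) Let $r\ge\max(1,|a_1|,\dots,|a_p|)$ and $L=16e^5$. For $j\ge Lr^2$,*

$$\frac{h_j}{\Gamma_j}\le1+Ce^{-j},\qquad\int\Big||e_j|^2w-\frac{|z|^{2j+2n}e^{-|z|^2}}{\Gamma_j}\Big|\le Ce^{-j/2},$$

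*where $C$ depends only on an upper bound for $n$.*

*(c) For fixed $\mathbf n$, uniformly on compact sets of distinct points, both $|e_j(a_i)|$ and $\|zQ_j-Q_{j+1}\|/\sqrt{h_j}$ are $O(\sqrt j\,e^{-j/2})$.*

By (10), $F_N$ increases to a finite positive limit $F_\infty$. The remaining task is to bound this limit by $1$.

### B. A matrix inequality

The main step is a matrix version of the first inequality in (7). A linear map $W:\mathbb C^k\to\mathcal D_s$ is a row of $k$ functions, and $zW$ is that row multiplied by $z$. The matrix $A$ below need not be normal.

**Proposition.** *Let $I\subset\{1,\dots,p\}$ have $k\ge1$ elements. Let $W:\mathbb C^k\to\mathcal D_s$ be an isometry, and let $A$ be any $k\times k$ matrix with eigenvalues $a_i$, $i\in I$. Then*

$$s\,\|zW-WA\|_s^2\ge\sum_{i\in I}(n_i+1). \tag{11}$$

*Proof.* For injective $W$, put

$$X=zW-WA,\qquad\mathcal E_s(W,A)=s\operatorname{tr}\big[(W^*W)^{-1}X^*X\big],$$

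with adjoints taken for the weight $w_s$. This quantity is unchanged under $(W,A)\mapsto(WB,B^{-1}AB)$ for invertible $B$. Its infimum $E(s)$ over all such pairs is thus the infimum of the left side of (11). We show that $E$ is non-increasing and then let $s\to\infty$.

*Step 1: compactness.* Take isometric pairs of bounded energy at parameters converging to some $s>0$. After relabelling and a unitary change of basis, $A$ is upper triangular with diagonal $a_1,\dots,a_k$. The columns $f_j$ of $W$ and $x_j$ of $X$ satisfy

$$x_j=(z-a_j)f_j-\sum_{i<j}A_{ij}f_i .$$

Pairing with $f_i$ gives $|A_{ij}|\le\|(z-a_j)f_i\|+\|x_j\|$ for $i<j$. By induction on $j$, all $A_{ij}$ and all $\|zf_j\|$ are bounded.

By Montel's theorem, along a subsequence $A$ converges and $W$ converges locally uniformly. The bound on $\|zW\|$ makes the tails uniformly small, so the limit is an isometry. By Fatou's lemma, its columns lie in $\mathcal D_s$ and its energy is at most the lower limit of the energies. Hence the infimum $E(s)$ is attained, and $E$ is lower semicontinuous.

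*Step 2: the equation of a minimiser.* Let $(W,A)$ be an isometric minimiser at $s$. Put

$$\Lambda=X^*X,\qquad Y=W^*X,\qquad V=XA^*+W\Lambda,\qquad M=(zW)^*(zW).$$

Vary $W$ to $W+\varepsilon\Theta$, with $\varepsilon\in\mathbb C$ and $\Theta:\mathbb C^k\to\mathcal D_s$. Stationarity gives $\operatorname{tr}X^*(z\Theta-\Theta A)=\operatorname{tr}\Lambda W^*\Theta$, that is,

$$\operatorname{tr}X^*(z\Theta)=\operatorname{tr}V^*\Theta. \tag{12}$$

Taking $\Theta=WB$ with arbitrary $B$ gives $X^*(zW)=V^*W$. This reads $\Lambda+Y^*A=AY^*+\Lambda$, so $A^*Y=YA^*$. Since $M=\Lambda+A^*A+A^*Y+Y^*A$, it follows that

$$\|V\|^2=\operatorname{tr}\Lambda^2+\operatorname{tr}\Lambda A^*A+2\operatorname{Re}\operatorname{tr}\Lambda YA^*=\operatorname{tr}\Lambda M. \tag{13}$$

*Step 3: monotonicity.* Keep this pair fixed and increase $s$. The right derivative of $W^*W$ is $-M$. By monotone convergence, the right derivative of $\operatorname{tr}X^*X$ is $-\|zX\|^2$, possibly $-\infty$. The right derivative of $\mathcal E_s(W,A)$ is therefore

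$$\|X\|^2+s\operatorname{tr}\Lambda M-s\|zX\|^2. \tag{14}$$

If $\|zX\|=\infty$, this is negative. Otherwise the columns of $X$ and $V$ lie in $\mathcal D_s$. Apply (9) to corresponding columns, and use (12) with $\Theta=V$:

$$\|zX\|^2\ge s^{-1}\|X\|^2+2\operatorname{Re}\operatorname{tr}X^*(zV)-\|V\|^2=s^{-1}\|X\|^2+\|V\|^2 .$$

By (13), the quantity (14) is at most zero. So the upper right Dini derivative of $E$ is everywhere non-positive.

For $s_0<s_1$ and $\varepsilon>0$, the set of $s\in[s_0,s_1]$ with $E(s)\le E(s_0)+\varepsilon(s-s_0)$ is closed, by lower semicontinuity. The Dini bound forces its largest element to be $s_1$. Thus $E$ is non-increasing.

*Step 4: large $s$.* Fix $s_0$ and take an isometric minimiser at $s\ge s_0$. Let $v_i$ be unit eigenvectors of $A$, and put $g_i=Wv_i$. Then $(z-a_i)g_i=Xv_i$ has norm at most $(E(s_0)/s)^{1/2}$. The triangle inequality under the integral gives

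$$|a_i-a_j|\,|\langle g_i,g_j\rangle|\le\|(z-a_i)g_i\|+\|(z-a_j)g_j\|=O(s^{-1/2}).$$

So the matrix $B$ with columns $v_i$ satisfies $B^*B=1+O(s^{-1/2})$. By (7),

$$\sum_{i\in I}(n_i+1)\le s\|XB\|^2\le\|B\|_{\rm op}^2\,E(s)\le\big(1+O(s^{-1/2})\big)E(s_0).$$

Letting $s\to\infty$ proves (11). ∎

### C. Concavity under dilations

***Derivatives of the partition function.***—Put $\Phi_N(t)=\log F_N(\mathbf n;\sqrt t\,\mathbf a)$. Rescaling $z$ in (10) gives

$$\Phi_N(t)=\log\det\big[\langle z^j,z^l\rangle_t\big]_{0\le j,l<N}+\kappa\log t-t\sum_in_i|a_i|^2+\text{const},$$

where

$$\kappa=\tfrac12\Big[(N+n)^2+N-\sum_in_i^2\Big].$$

It is enough to compute derivatives at $t=1$. The values of $t\Phi_N'(t)$ and $t^2\Phi_N''(t)$ follow on replacing $\mathbf a$ by $\sqrt t\,\mathbf a$.

Let $P$ be the orthogonal projection of $L^2(w)$ onto $\mathcal P_N$. The first two derivatives of the log-determinant are $-\|zP\|^2$ and $\|(1-P)|z|^2P\|^2$. For $f\in\mathcal P_{N+1}$, define

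$$Jf=(1-P)Df=\sum_in_if(a_i)\,(1-P)\frac1{z-a_i}. \tag{15}$$

This operator has rank at most $p$, and by (6) its norm is bounded uniformly in $N$. For $f\in\mathcal P_N$, Lemma 2 gives the orthogonal decomposition $(1-P)|z|^2f=J(zf)+\eta_{zf}$. Hence

$$\Phi_N'(1)=\kappa-\|zP\|^2-\sum_in_i|a_i|^2,\qquad\Phi_N''(1)=\|zP\|^2+\|JzP\|^2-\kappa. \tag{16}$$

***A commutator of finite rank.***—On $\mathcal P_N$, let $T=PzP$ and $R=(JP)^*(JP)\ge0$. Put $e=e_{N-1}$ and $\beta=(h_N/h_{N-1})^{1/2}$. For $f\in\mathcal P_N$,

$$zf=Tf+\beta\langle f,e\rangle e_N. \tag{17}$$

By (8), $T^*f=PDf$ and

$$\|zf\|^2=\|f\|^2+\|T^*f\|^2+\langle Rf,f\rangle. \tag{18}$$

Comparing (17) with (18) gives

$$S:=T^*T-TT^*=1+R-\beta^2ee^*.$$

Since $\operatorname{tr}S=0$, we have $\operatorname{tr}R=\beta^2-N$.

Write $\simeq$ for equality up to $O(N^Ce^{-N/2})$, uniformly on compact sets of distinct points. Lemma 3 gives

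$$\beta^2\simeq N+n,\qquad Te\simeq0,\qquad Je\simeq0,\qquad Je_N\simeq0 .$$

All other factors below grow at most polynomially, by (5). Consequently

$$\|T^*e\|^2=\|Te\|^2-\langle Se,e\rangle\simeq\beta^2-1,\qquad\operatorname{tr}S^2\simeq\beta^4-N+\operatorname{tr}R^2 .$$

For any finite matrix $T$, cyclicity of the trace gives $\operatorname{tr}T^*ST=-\frac12\operatorname{tr}S^2$. In our case this says

$$\|T\|^2+\|JT\|^2-\beta^2\|T^*e\|^2=-\tfrac12\operatorname{tr}S^2 .$$

Together with (17), it yields

$$\|zP\|^2+\|JzP\|^2\simeq\|T\|^2+\beta^2+\|JT\|^2\simeq\tfrac12\big(\beta^4+N-\operatorname{tr}R^2\big).$$

The terms growing with $N$ cancel in (16), leaving

$$\Phi_N''(1)\simeq\tfrac12\Big(\sum_in_i^2-\operatorname{tr}R^2\Big). \tag{19}$$

***The spectrum of $R$.***—The matrix $R$ has rank at most $p$ and trace $\simeq n$. For equal indices, the Cauchy–Schwarz inequality already fixes the sign in (19). For general indices we use the Proposition.

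Let $K_i\in\mathcal P_N$ represent evaluation at $a_i$. By (17) and Lemma 3(c), $T^*K_i\simeq\bar a_iK_i$. Given a set $I$ of size $k$, let $K$ have columns $K_i$, $i\in I$. The Gram matrix $K^*K$ increases with $N$, is positive definite for $N\ge p$, and is bounded by (6). Define

$$W=K(K^*K)^{-1/2},\qquad A^*=(K^*K)^{1/2}\operatorname{diag}(\bar a_i)_{i\in I}\,(K^*K)^{-1/2}.$$

Then $W$ is an isometry, and $A$ has exactly the eigenvalues $a_i$, $i\in I$. Also $T^*W\simeq WA^*$, so $W^*(zW)\simeq A$. By (18),

$$\|zW-WA\|^2\simeq\|zW\|^2-\|A\|^2\simeq k+\operatorname{tr}W^*RW .$$

The Proposition gives $\operatorname{tr}W^*RW\ge\sum_{i\in I}n_i-o(1)$.

Arrange the indices and the eigenvalues $\lambda_i$ of $R$ in decreasing order. Ky Fan's maximum principle gives

$$\lambda_1+\dots+\lambda_k\ge n_1+\dots+n_k-o(1),\qquad1\le k\le p. \tag{20}$$

Summation by parts gives $\sum_in_i\lambda_i\ge\sum_in_i^2-o(1)$. Since $\lambda_i^2\ge2n_i\lambda_i-n_i^2$, we conclude that $\operatorname{tr}R^2\ge\sum_in_i^2-o(1)$.

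By (19), $\Phi_N''(t)\le o(1)$ uniformly on compact subsets of $(0,\infty)$. The pointwise limit $\Phi_\infty(t)=\log F_\infty(\mathbf n;\sqrt t\,\mathbf a)$ is therefore concave.

### D. From concavity to probabilities

The value at infinity is supplied by the next lemma, proved in Appendix B.

**Lemma 4.** *For every configuration, $\Phi_\infty(t)\to0$ as $t\to\infty$.*

***Proof of Theorems 1 and 2(i).***—A concave function with a finite limit at $+\infty$ is non-decreasing. Hence $\Phi_\infty\le0$. Lemma 3(a) and (10) give (3), with $F_N<F_{N+1}$ unless $p=1$ and $a_1=0$. The supremum equals $1$ by Lemma 4.

Finally, let $p\ge2$ and $t\to0$. The factor $\Pi$ in (10) tends to zero. The infinite product stays bounded, by Lemma 3(b) with $r=1$. So $F_\infty\to0$. ∎

***Proof of Theorem 2(ii).***—For one point $a$, (15) shows that $J$ has rank at most one and that $J(zf)=aJf$. By (7), for $f\in\mathcal P_N$,

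$$\|Jf\|^2\le n^2\|f/(z-a)\|^2\le n\|f\|^2 .$$

Adding the two formulas in (16) gives $\Phi_N'(1)+\Phi_N''(1)=\|JzP\|^2-n|a|^2\le0$. Thus $\log F_N(n;\sqrt t)$ is concave in $\log t$.

This function tends to $0$ as $t\to0$, because $h_j=\Gamma_j$ when $a=0$. It is therefore non-increasing. As $t\to\infty$, the moment (1) grows polynomially, so $F_N\to0$ by (2). ∎

***Proof of the Corollary.***—Draw $a_1,\dots,a_p$ independently from $\mu/n$, and give each the index $n/p$. A measure of finite energy has no atoms, so the points are almost surely distinct.

By Hölder's inequality, the left side of (4) is at most the mean of $\log Z_{\mathbf n}(\mathbf a;N)$ over the $a_i$. By Theorem 1, this mean is at most

$$\log\frac{G(N+n+1)}{G(N+1)}-p\log G\Big(1+\frac np\Big)+\int|a|^2d\mu-\Big(1-\frac1p\Big)\iint\log|a-b|\,d\mu\,d\mu .$$

Let $p\to\infty$ and use $(\log G)'(1)=\frac12(\log2\pi-1)$. ∎

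### E. Comment on a lost inequality

***Proof of Theorem 3(i).***—Let a point $b$ carry the index $c\ge0$, and raise it to $c+1$. The Gram determinant of the basis $1,(z-b),\dots,(z-b)z^{N-1}$ of $\mathcal P_{N+1}$ gives

$$\prod_{j<N}h_j^{\rm new}=\mathcal K\prod_{j\le N}h_j^{\rm old}.$$

Here $\mathcal K$ is the maximum of $|f(b)|^2$ over unit vectors $f\in\mathcal P_{N+1}$ for the old weight. By (10) and (6),

$$\frac{F_N^{\rm new}}{F_{N+1}^{\rm old}}=\mathcal K\,\Gamma(c+1)\,e^{-|b|^2}\prod_{a_i\ne b}|b-a_i|^{2n_i}\le1. \tag{21}$$

Let $N\to\infty$ and apply this for $c=0,\dots,m-1$. ∎

***Proof of Theorem 3(ii).***—Write $m=l+\theta$, with $l\geq 0$ an integer and $0<\theta<1$. Place $p$ points of index $\nu$ at the roots of $z^p=r^p$, where

$$n=p\nu,\qquad r^{2n}=n^l\,\Gamma(n+1).$$

The new point is the origin. Constants below depend only on $m$ and $\nu$.

Put $y=(r/|z|)^{2n}$ and $\delta=\min(1,1/(2\nu))$. Then

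$$|z^p-r^p|^{2\nu}\le|z|^{2n}\big(1+y^{1/(2\nu)}\big)^{2\nu}\le|z|^{2n}(1+Cy^\delta+Cy).$$

The bound $h_j\le\|z^j\|^2$ and Jensen's inequality give, for the ring alone,

$$\frac{h_j}{\Gamma_j}\le1+Cx_j^\delta+Cx_j,\qquad x_j=\frac{r^{2n}j!}{\Gamma_j}=n^l\prod_{i=1}^j\frac i{n+i}.$$

For $j\le l$ we have $x_j\le j!\,n^{l-j}$. For $j>l$ and $n\ge2/\delta$,

$$x_j\le l!\prod_{i=l+1}^j\frac i{2/\delta+i}\le Cj^{-2/\delta}.$$

Hence $F_\infty\le Cn^{l(l+1)/2}\,\Pi$ for the ring.

For the enlarged configuration, Lemma 3(a) gives $F_\infty^+\ge\Pi^+$. Barnes' asymptotic formula gives $G(1+n+m)/G(1+n)\sim\Gamma(n+1)^mn^{m(m-1)/2}$, so

$$\frac{\Pi^+}\Pi=\frac{G(1+m)G(1+n)}{G(1+n+m)}\,r^{2nm}\sim G(1+m)\,n^{lm-m(m-1)/2}.$$

Combining the estimates, for large $p$,

$$F_\infty^+/F_\infty\ge C^{-1}n^{\theta(1-\theta)/2}. \tag{22}$$

The right side tends to infinity with $p$. ∎

## IV. Discussion

***What replaces the auxiliary matrix.***—The role of the missing $n\times n$ matrix is taken by $R$, whose rank is at most the number of points and whose trace tends to the total index. By (20), its eigenvalues asymptotically majorise the indices, as the eigenvalues of a Hermitean matrix majorise its diagonal.

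Several ingredients have classical antecedents. Traces of self-commutators are related to areas by Berger and Shaw [9]. Finite-rank corrections to a canonical commutator appear in Polychronakos' quantum Hall matrix model [10]. The form of (11) recalls the Hoffman–Wielandt inequality [11].

For two points, the Laguerre kernel continues to the Whittaker kernel of Borodin and Olshanski [12]. This defines a point process when, for example, its two real parameters lie strictly between the same consecutive integers. Theorem 2 needs no such condition.

***Two limiting cases.***—For unit indices, Theorem 2 says that every bulk Ginibre correlation function is log-concave in $t$ under $\mathbf a\mapsto\sqrt t\,\mathbf a$.

For equal indices $\nu\to\infty$ and $a_i=\sqrt\nu\,\alpha_i$, the weaker inequality $\Pi\le1$ becomes

$$\sum_{i<j}\log|\alpha_i-\alpha_j|^2-\sum_i|\alpha_i|^2\le\tfrac12p^2\log p-\tfrac34p^2+\tfrac34p .$$

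This is the planar Lieb–Narnhofer bound of Sari and Merlini [13].

***Why Theorem 3 sees the integers.***—Heuristically, the ring of charges isolates an island holding a whole number of eigenvalues. An integer index at its centre is screened by expelling that many eigenvalues, while a fractional index changes the charging energy of the island. Similar oscillations occur in the free energy of disconnected droplets [14].

***Limits of the results.***—Theorem 1 does not extend to indices of mixed sign. Put an index $m\in(-1,0)$ at the origin and the index $1$ at $a$. The identity in (21) gives $F_N\ge|a|^{2m}e^{-|a|^2}/\Gamma(m+1)$, which is unbounded as $a\to0$.

Log-concavity in $t$ has been proved only for $F_\infty$. We do not know whether it holds at finite $N$. Nor do we know a direct construction, for general indices, of a random variable with distribution function $F_\infty(\mathbf n;\sqrt t\,\mathbf a)$.

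## Appendix A: Orthogonal polynomials of large degree

We prove Lemma 3. The trial function $z^j\Omega$ below is the known exterior approximation to $Q_j$; see Lee and Yang [15].

(a) The mean of $\log|z-b|^2$ over $|z|^2=x$ is $\log\max(x,|b|^2)$. By Jensen's inequality, the circular mean of $|Q_j|^2\prod_i|z-a_i|^{2n_i}$ is therefore at least $x^{j+n}$. The inequality is strict for small $x$ if some $a_i\ne0$. Integrating against $e^{-x}dx$ proves (a).

(b) For $|z|>r$, let

$$\Omega(z)=\prod_i(1-a_i/z)^{-n_i}=\sum_{l\ge0}c_lz^{-l}.$$

Cauchy's estimate on $|z|=2r$ gives $|c_l|\le2^n(2r)^l$. Put

$$q_j=\sum_{l\le j}c_lz^{j-l},\qquad\phi_j=z^j\Omega\,\mathbf 1_{\{|z|>4r\}}.$$

Summing geometric series gives $|q_j-\phi_j|\le2^{n+1}(4r)^j$ everywhere. Also $\int w\le Cr^{2n}$, and $|\phi_j|^2w=|z|^{2j+2n}e^{-|z|^2}$ for $|z|>4r$. Hence the non-negative quantities $\|q_j-\phi_j\|^2$ and $\Gamma_j-\|\phi_j\|^2$ are both at most $Cr^{2n}(4r)^{2j}$.

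For $j\ge Lr^2$, we have $(4r)^{2j}\le e^{-4j}j!\le e^{-4j}\Gamma_j$ and $r^{2n}\le j^n$. Both quantities are then at most $Ce^{-2j}\Gamma_j$. Since $q_j$ is monic, (a) gives

$$h_j\le\|q_j\|^2\le(1+Ce^{-j})\Gamma_j,\qquad\|q_j-Q_j\|^2=\|q_j\|^2-h_j\le Ce^{-j}\Gamma_j. \tag{A1}$$

It follows that $\|e_j-\Gamma_j^{-1/2}\phi_j\|\le Ce^{-j/2}$. The Cauchy–Schwarz inequality gives the integral estimate in (b).

(c) We have $|q_j(a_i)|\le2^{n+1}(4r)^j$, and evaluation at $a_i$ is bounded by (6). So (A1) gives $e_j(a_i)=O(e^{-j/2})$. Finally,

$$zQ_j-Q_{j+1}=z(Q_j-q_j)-c_{j+1}+(q_{j+1}-Q_{j+1}).$$

The remaining estimate follows from (5), (A1) and the bound on $c_{j+1}$. ∎

## Appendix B: Widely separated points

Lemma 4 can be deduced from Lemma 3 and the asymptotics of Ref. [7]. We give a direct proof.

Let $t\ge1$, and put

$$b_i=\sqrt t\,a_i,\qquad r=\sqrt t\,\big(1+\max_i|a_i|\big),\qquad N=\lceil Lr^2\rceil .$$

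In this appendix, $w$ and $e_j$ refer to the points $b_i$. A quantity is called *negligible* if it is $O(e^{-ct})$ for some $c>0$, uniformly for bounded positive indices.

By Lemma 3, $\log(F_\infty/F_N)$ is negligible. At fixed $t$, $F_N\to1$ when all indices tend to zero. It therefore suffices to show that each $\partial\log F_N/\partial n_k$ is negligible.

***The derivative.***—Let $\rho_N=\sum_{j<N}|e_j|^2w$ and $\ell_k=\log|z-b_k|^2$. With $\psi$ the digamma function, put $g(m)=m\psi(m+1)-m$. This differs from $\frac d{dm}\log G(1+m)$ by a constant. Hence

$$\frac{\partial\log F_N}{\partial n_k}=\int\ell_k\rho_N-g(N+n)+g(n_k)-|b_k|^2+\sum_{i\ne k}n_i\log|b_i-b_k|^2. \tag{B1}$$

***A model density.***—Let $\xi_m$ be a Gamma variable of shape $m$, and set

$$\sigma_m(z)=\mathbb P(\xi_m>|z|^2)=1-\sum_{j\ge0}\frac{|z|^{2j+2m}e^{-|z|^2}}{\Gamma(j+m+1)}.$$

The model density is

$$\rho^*(z)=\sigma_{N+n}(z)-\sum_i\sigma_{n_i}(z-b_i).$$

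The function $\sigma_m$ has mass $m$ and is a mixture of indicators of the discs $|z|^2<\xi$. The integral of $\log|z-b|^2$ over such a disc is $\xi\log\xi-\xi+|b|^2$ if $|b|^2\le\xi$, and $\xi\log|b|^2$ otherwise. Moreover, $\mathbb E(\xi_m\log\xi_m-\xi_m)=g(m)$.

The events $\xi_{N+n}<|b_k|^2$ and $\xi_{n_i}>|b_i-b_k|^2$, $i\neq k$, contribute negligibly. Thus the right side of (B1) is negligible when $\rho_N$ is replaced by $\rho^*$.

***Comparison of the densities.***—Both $\rho_N$ and $\rho^*$ have integral $N$. To bound $\int|\rho_N-\rho^*|$, it is therefore enough to bound the positive part of the difference. By Lemma 3(b), up to a function of negligible $L^1$ norm,

$$\rho_N-\rho^*=\rho_\infty-1+\sum_i\sigma_{n_i}(z-b_i). \tag{B2}$$

Here $\rho_\infty(z)$ is the supremum of $|f(z)|^2w(z)$ over polynomials of unit norm. By (6), $\rho_\infty\le1$.

Let $d=\min_{i\ne j}|b_i-b_j|$, or $d=\sqrt t$ if $p=1$. The function $\sigma_{n_i}(z-b_i)$ has negligible mass outside the disc $|z-b_i|<d/2$, so only these disjoint discs matter.

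With $\zeta=z-b_i$, on $|\zeta|<d$ we can write $w=|\chi|^2|\zeta|^{2n_i}e^{-|\zeta|^2}$ with $\chi$ holomorphic. Expanding $f\chi$ in powers of $\zeta$ and applying the Cauchy–Schwarz inequality gives

$$\rho_\infty\le\sum_\alpha\frac{|\zeta|^{2\alpha-2}e^{-|\zeta|^2}}{\gamma(\alpha,d^2)},\qquad\alpha=n_i+1,\,n_i+2,\dots,$$

where $\gamma$ is the lower incomplete gamma function. The integral of $(\rho_\infty-1+\sigma_{n_i}(\zeta))_+$ over $|\zeta|<d/2$ is thus at most

$$\sum_\alpha\frac{\gamma(\alpha,d^2/4)}{\gamma(\alpha,d^2)}\,\mathbb P(\xi_\alpha>d^2).$$

A change of variable gives $\gamma(\alpha,d^2)\ge\gamma(\alpha,5d^2/8)\ge(5/2)^\alpha e^{-3d^2/8}\gamma(\alpha,d^2/4)$. Markov's inequality gives $\mathbb P(\xi_\alpha>d^2)\le2^\alpha e^{-d^2/2}$. The sum is therefore at most $5e^{-d^2/8}$. By (B2), $\int|\rho_N-\rho^*|$ is negligible.

***The logarithmic factor.***—For $f\in\mathcal P_N$, the function $f/(z^N\Omega)$ is holomorphic on $|z|>r$, including infinity. Put $x_0=N+n$. Applying (6) on $|z|^2=x_0$ and the maximum principle outside that circle gives

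$$\rho_N(z)\le(|z|^2/x_0)^{x_0}\,e^{x_0-|z|^2},\qquad|z|^2\ge x_0 .$$

Together with $\rho_N\le1$, this shows that $\int\ell_k^2(\rho_N+|\rho^*|)$ grows at most polynomially in $t$. By the Cauchy–Schwarz inequality, $\int\ell_k(\rho_N-\rho^*)$ is negligible. Hence so is (B1), and Lemma 4 follows. ∎
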